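# THE DIMENSION OF THE GRPO MENU: MOMENTS AND LABELS FOR CHOOSING ONE SMALL LOG-LINEAR UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier's reliability report can fail to identify the better of two GRPO configurations. We ask how much information can be missing when every group size is on offer. We first prove that GRPO's pass-rate weights, taken over all group sizes, have Kolmogorov $q$-width $\exp(-\pi\sqrt{q/2}+O(\log q))$. We then study one expected-gradient step of a log-linear policy with features of norm at most one. Each candidate reaches KL $K\le1/100$ with learning rate at most $\Lambda\sqrt K$, and the regret tolerance is $\rho\sqrt K$ with $\rho\le1/100$. For large $\Lambda$, we construct a policy and verifier on which $(2/\pi^2-o(1))\log^2\Lambda$ group sizes redistribute probability independently. Even given exact reliability rates, a deterministic selector needs $(1-31\sqrt\rho-o(1))(2/\pi^2)\log^2\Lambda$ linear moments of a bounded utility. A randomized selector needs $\Omega(\rho^{-2}[\log\log\Lambda+\log(1/\delta)])$ binary labels to succeed with probability $1-\delta\ge3/4$. When $\rho\ge\max\{20\sqrt K,\log^{-3}\Lambda\}$, either $(2/\pi^2+o(1))\log^2\Lambda$ moments or that order of labels suffices on every such instance.

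## 1 Introduction

GRPO updates a policy by comparing verifier outcomes within groups of responses (Shao et al., 2024). The group size and the advantage normalization determine how much weight each prompt receives. With an imperfect verifier, these choices can have different effects on true correctness.

Anonymous (2026) shows that a reliability report need not reveal which choice is better. That construction uses group sizes 4, 8, and 16 at a common KL divergence $K$. It forces order $\rho^{-2}\log(1/\delta)$ trusted labels for regret $\rho\sqrt K$ at failure probability $\delta$, yet one signed utility moment resolves it. The same paper's general criterion allows up to one moment for each additional candidate. This leaves a gap between one moment and a number growing linearly with the menu.

We close this gap for small updates of log-linear policies. The controlling quantity is the normalized learning rate $\Lambda$, which limits how far a weak gradient can be amplified. There are three results.

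First, we find the effective dimension of the menu, including its leading constant. Approximating the pass-rate weights of all group sizes within $\varepsilon$ takes $(2/\pi^2+o(1))\log^2(1/\varepsilon)$ functions. This statement involves no policy model.

Second, we realize that dimension with expected GRPO updates of a single log-linear policy. At equal KL, about $(2/\pi^2)\log^2\Lambda$ group sizes can be ranked in any order by utilities that share one reliability report. Deterministic selection needs all but an $O(\sqrt\rho)+o(1)$ fraction of that many linear moments.

Third, we raise the label lower bound to order $\rho^{-2}[\log\log\Lambda+\log(1/\delta)]$. When $\rho\ge\max\{20\sqrt K,\log^{-3}\Lambda\}$, upper bounds match this order, and match the moment constant as $\rho\to0$. In that range, no choice of prompts, parameters, or group sizes gives a harder instance.

## 2 Related Work

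*Group size and effective objectives.* Davis & Recht (2025) express finite-group objectives through Bernstein polynomials. They and Thrampoulidis et al. (2026) identify the arcsine objective of large-group GRPO. Bay & Yearick (2026) give the gradient identity we start from and its first finite-group correction. Zhou et al. (2026) and Gong et al. (2026) choose group size to minimize gradient estimation error. Mishra et al. (2026) measure the rank of sampled gradients within a group. Our object is the span of expected gradients across group sizes.

*Audits.* The closest work is Anonymous (2026), from which we take the selection problem, the paired probe prompt, and the use of opposite utilities with equal moments. Lamparth et al. (2026) obtain identical audit observables by varying the reference policy. Li et al. (2026) allocate strong-verifier labels among training groups. We instead count the information needed to choose among all group sizes.

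*Root-exponential approximation.* Rates of the form $e^{-c\sqrt q}$ are classical for algebraic singularities (Newman, 1964; Stahl, 2003). Our nodes and weighted product estimate follow Ganelius (1976), and interpolation at such nodes is an established method (Tanaka et al., 2016). The Cauchy-matrix calculation comes from Müntz approximation (Borwein & Erdélyi, 1995). Lower bounds for whole analytic classes do not apply to one particular sequence of polynomials. The new step is a stability estimate showing that GRPO's weights attain the extremal rate.

*Rigidity and testing.* Malykhin (2022) proves that independent functions resist low-dimensional approximation in $L^1$. We prove the quantitative special case we need by a volume argument in the style of Gluskin (1981). The label bounds use standard change-of-measure tools (Lattimore & Szepesvári, 2020) and truncated importance weights (Ionides, 2008).

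## 3 The Menu and Its Audits

An instance consists of a finite set $\Omega$ of prompt–response pairs, a positive initial law $P_0$, a binary verifier $V$, and policies

$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{\theta^\top\phi_{x,y}},\qquad \|\phi_{x,y}\|_2\le1.$$

The parameter dimension is unrestricted. The prompt law is fixed, and $P_\theta$ denotes the joint law. Let $p_x$ be the initial pass rate of prompt $x$. Let $\Delta_x$ be its mean accepted feature minus its mean rejected feature, or zero if $p_x\in\{0,1\}$.

With standardized advantages, no clipping, and no KL penalty, the expected gradient at group size $m$ is

$$g_m=\mathbb E_X[L_m(p_X)\Delta_X],\qquad L_m(p)=\mathbb E_{Z\sim\mathrm{Bin}(m,p)}\frac{\sqrt{Z(m-Z)}}{m} \tag{1}$$

(Bay & Yearick, 2026; Anonymous, 2026, Eqs. A.10–A.11). Mean centering replaces $L_m(p)$ by $(1-1/m)p(1-p)$, a multiple of $L_2(p)$. After KL calibration, the menu $2\le m\le M$ therefore covers both normalizations. We allow $M=\infty$.

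Candidate $P_m$ has parameter $\eta_mg_m$ with $\eta_m>0$. The instance is *admissible* if every candidate satisfies

$$\mathrm{KL}(P_0\|P_m)=K,\qquad \eta_m\le\Lambda\sqrt K. \tag{2}$$

The learning-rate condition follows from the regularity assumed for finite rollouts by Anonymous (2026). If all gradient norms are at least $\gamma$ and the initial Fisher matrix has smallest eigenvalue $\lambda_{\mathrm F}\ge K$, their Lemma C.2 permits $\Lambda=5/(\gamma\sqrt{\lambda_{\mathrm F}})$.

For an unknown utility $U\in[0,1]^\Omega$, write $J_U(P)=\mathbb E_PU$. A choice $\widehat m$ has regret $\sup_mJ_U(P_m)-J_U(P_{\widehat m})$. Pinsker's inequality bounds regret by $\sqrt{2K}$, so we write the tolerance as $t=\rho\sqrt K$.

The selector knows the instance and receives the exact reliability report $\mathbb E_0[U\mid X,V]$ for free. We measure its additional information in two ways, each in the worst case over admissible instances.

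- The *moment complexity* $q^*$ is the number of exact, adaptively chosen moments $\mathbb E_0[Uh]$ that a deterministic selector needs for regret at most $t$ on every $U\in[0,1]^\Omega$.
- The *label complexity* $n^*$ is the number of adaptively chosen labels $U(x,y)$ that a randomized selector needs for regret at most $t$, with probability $1-\delta$, on every binary $U$.

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

## 4 How Many Group Sizes Act Independently

Equation (1) makes the gradient a linear image of $L_m$, so we begin with the dimension of these weights. Define

$$D(\ell,M)=\frac{2}{\pi^2}\left[\ell^2-\left(\ell-\tfrac12\log M\right)_+^2\right]. \tag{3}$$

This equals $2\ell^2/\pi^2$ once $M\ge e^{2\ell}$.

**Theorem 1** (Effective dimension of the menu)**.** *For all sufficiently large $\ell$ and all $2\le M\le\infty$, the following hold in the uniform norm on $[0,1]$.*

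*(i) Some space of dimension at most $D(\ell,M)+C\ell\log\ell$ approximates every $L_m$ with $m\le M$ within $e^{-\ell}$.*

*(ii) There are $r\ge D(\ell,M)-C\ell\log\ell$ group sizes $m_1,\dots,m_r\le M$ such that*

$$\Big\|\sum_ja_jL_{m_j}\Big\|_\infty\ge e^{-\ell}\|a\|_1\qquad(a\in\mathbb R^r). \tag{4}$$

*In particular,*

$$\inf_{\dim\mathcal H\le q}\ \sup_{m\ge2}\ \mathrm{dist}_\infty(L_m,\mathcal H)=\exp\!\big(-\pi\sqrt{q/2}+O(\log q)\big). \tag{5}$$

Appendix A gives the proof. Informally, $L_m$ differs from its large-group limit by order $m^{-1/2}$ and depends analytically on $\log m$. Each unit interval of $\log m$ then contributes about $(2/\pi^2)(\ell-\frac12\log m)_+$ directions above resolution $e^{-\ell}$. Integrating this density gives Eq. (3).

Independent weights do not yet give a hard audit. They must produce substantially different policies, while every other group size also satisfies Eq. (2). From now on, assume

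$$\ell=\log\Lambda\ge C_0,\qquad M\ge\ell^{C_0},\qquad 0<K,\rho\le\tfrac1{100},\qquad 0<\delta\le\tfrac14, \tag{6}$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 2** (Independent GRPO updates)**.** *Under Eq. (6), there is an admissible instance with a set $I$ of accepted responses and $r\ge D(\ell,M)-C\ell\log\ell$ group sizes $m_j$ having the following properties.*

*(i) Every policy gives $I$ probability $1/4$.*

*(ii) Under $P_0(\cdot\mid I)$, the ratios $P_{m_j}/P_0$ are independent, each with standard deviation at least $\sqrt K/8$.*

*(iii) All $r!$ strict rankings of these candidates occur among utilities $0\le U\le V$ with the same reliability report.*

Appendix B constructs the instance. Training prompts are arranged so that their gradients at size $m_j$ cancel in every probe coordinate except the $j$th. One further prompt bounds the learning rates of the whole menu. A probe with zero verifier gradient turns the surviving coordinates into independent changes in probability.

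## 5 The Information Needed to Choose

The lower bounds below need only Eq. (6). The upper bounds also require

$$\rho\ge\max\{20\sqrt K,\ \ell^{-3}\}. \tag{7}$$

The first condition says that the tolerance exceeds the second-order effect of the update. It holds at any fixed $\rho$ for small enough steps.

**Theorem 3** (Moment complexity)**.** *Under Eq. (6),*

$$q^*\ge(1-31\sqrt\rho)\,D(\ell,M)-C\ell\log\ell.$$

*If $\rho<1/(128\ell^2)$, then on the instance of Theorem 2, every continuous summary $[0,1]^\Omega\to\mathbb R^q$ that permits deterministic selection with regret at most $t$ has $q\ge D(\ell,M)-C\ell\log\ell$. Under Eqs. (6) and (7), nonadaptive moments give*

$$q^*\le D(\ell,M)+C\ell\log\ell.$$

Appendices C.1 and D.1 prove the two directions. For the unlimited menu, $q^*\sim(2/\pi^2)\log^2\Lambda$ as $\Lambda\to\infty$ and $\rho\to0$ subject to Eq. (7). Thus no fixed number of correctness contrasts resolves all GRPO comparisons. At a fixed learning-rate cap, however, offering group sizes beyond $\Lambda^2$ leaves the leading cost unchanged.

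**Theorem 4** (Label complexity)**.** *Under Eq. (6),*

$$n^*\ge\frac{c}{\rho^2}\left(\log\log\Lambda+\log\frac1\delta\right).$$

*Under Eqs. (6) and (7), the reverse inequality holds with $C$ in place of $c$. It is attained by labeling independent draws from $P_0$.*

Appendices C.2 and D.2 contain the proofs. In this range, the two-world bound of Anonymous (2026) misses an additive term of order exactly $\rho^{-2}\log\log\Lambda$. For fixed small $\rho$ and fixed $\delta$, deterministic moments must be exponentially more numerous than random labels. The reason is that one deterministic summary must serve all utilities, whereas a sample need only succeed with high probability for each.

## 6 Discussion

Theorem 1(i) applies beyond log-linear policies. For any differentiable policy with positive probabilities on a finite support, Eq. (1) holds with scores in place of features. If score norms are at most $F$, all expected GRPO gradients lie within $2Fe^{-\ell}$ of a space of dimension $(2/\pi^2+o(1))\ell^2$.

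The audit bounds have a narrower scope. They concern one step along an expected gradient, and the moment bound uses bounded utilities. The hard instance has $O(\log^2\Lambda)$ parameters, a large response set, and carefully canceling gradients. As in Anonymous (2026), its utility vanishes outside the probe. It describes a worst case and gives no estimate for neural training.

Apart from $2/\pi^2$, the constants are not optimized. As stated, Eqs. (6) and (7) overlap only for $K\le2.5\times10^{-7}$. The lower bounds remain valid up to $K=1/100$, but we do not claim that they are tight outside Eq. (7).

## 7 Conclusion

At resolution $1/\Lambda$, GRPO's group sizes supply about $(2/\pi^2)\log^2\Lambda$ independent weightings of prompts. One log-linear policy and verifier can turn almost all of them into independent updates whose ranking a reliability report leaves undetermined. For small steps in the stated range, this dimension governs the moment cost of choosing, and its logarithm governs the label cost.

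# A THE WIDTH OF THE GRPO WEIGHTS

This appendix proves Theorem 1. An integral formula separates the group size from the pass rate. One sequence of nodes then yields both the approximating space and the independent group sizes.

## A.1 An integral representation

Put $\bar p=1-p$. Define $\beta(u)=\sqrt{u/(-\log(1-u))}$ on $(0,1)$, with $\beta(0)=1$ and $\beta(u)=0$ for $u\ge1$. On $(0,1)$ we have $\beta(u)^2=\int_0^1(1-u)^a\,da$. For $0<a\le1$, the power series of $1-(1-u)^a$ has nonnegative coefficients. Applying this to the integrand and then to the square root gives

$$1-\beta(u)=\sum_{k\ge1}b_ku^k\quad(0\le u\le1),\qquad b_k\ge0,\quad b_1=\tfrac14,\quad\sum_kb_k=1. \tag{A.1}$$

Hence $0\le1-\beta(u)\le\min(1,u)$ for $u\ge0$. Let $\tau$ have density $1/(\pi\sqrt{\tau(1-\tau)})$ on $(0,1)$.

**Lemma A.1.** *For $0<p<1$ and integers $n\ge1$,*

$$L_{n+1}(p)=\sqrt{p\bar p}\int_0^1n(1-x)^{n-1}\,\mathbb E\left[\beta\Big(\frac{x\tau}{p}\Big)\beta\Big(\frac{x(1-\tau)}{\bar p}\Big)\right]dx. \tag{A.2}$$

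*Proof.* The identity $\binom mkk(m-k)=m(m-1)\binom{m-2}{k-1}$ gives

$$L_{n+1}(p)=np\bar p\,\mathbb E_{Z\sim\mathrm{Bin}(n-1,p)}\big[(Z+1)^{-1/2}(n-Z)^{-1/2}\big].$$

The gamma integral gives $k^{-1/2}=\pi^{-1/2}\int_0^1(1-u)^{k-1}u^{-1/2}\beta(u)\,du$. Substitute this for both factors and apply the binomial theorem:

$$L_{n+1}(p)=\frac{np\bar p}{\pi}\int_0^1\!\!\int_0^1(1-pu-\bar pv)^{n-1}\frac{\beta(u)\beta(v)}{\sqrt{uv}}\,du\,dv.$$

Now set $pu=x\tau$ and $\bar pv=x(1-\tau)$, so that $p\bar p\,du\,dv=x\,dx\,d\tau$. The product of the $\beta$ factors vanishes outside the image of the unit square. □

Let $e_p(x)$ be $\sqrt{p\bar p}$ times one minus the expectation in Eq. (A.2), and set $e_p=0$ for $p\in\{0,1\}$. By Eq. (A.1),

$$0\le e_p(x)\le\sqrt{p\bar p}\,\min\{1,x/(2p\bar p)\}\le\sqrt x.$$

The function $E_p(z)=z\int_0^\infty e^{-zy}e_p(1-e^{-y})\,dy$ is therefore analytic for $\Re z>0$, and

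$$L_{n+1}(p)=\sqrt{p\bar p}-E_p(n),\qquad |E_p(z)|\le|z|(\Re z)^{-3/2}. \tag{A.3}$$

## A.2 The nodes

For large $\lambda$, set $v(\kappa)=\pi\sqrt{2\kappa}$ and $z_k=e^{2\lambda-v(k)}$ for $k\ge1$. Exactly $\lfloor(2\lambda-\log y)_+^2/(2\pi^2)\rfloor$ nodes are at least $y$. Consequently, each of the intervals $[1/\lambda,\lambda M]$ and $[\lambda^{15},M-1]$ contains $D(\lambda,M)+O(\lambda\log\lambda)$ nodes. Changing $\lambda$ by $O(\log\lambda)$ changes $D(\lambda,M)$ by $O(\lambda\log\lambda)$.

**Lemma A.2.** *For every $j$ and every real $n\ge1$,*

$$z_j^{-1/2}\prod_{k\ne j}\frac{|z_j-z_k|}{z_j+z_k}\ge e^{-\lambda-1},\qquad n^{-1/2}\prod_{k:\ n/\lambda\le z_k\le\lambda n}\frac{|n-z_k|}{n+z_k}\le\lambda^Ce^{-\lambda}.$$

*Proof.* Let $G(u)=\log\coth(|u|/2)=2\sum_{k\text{ odd}}e^{-k|u|}/k$. Then $|z-z'|/(z+z')=e^{-G(\log(z/z'))}$. Termwise integration gives $\int_{\mathbb R}G=\pi^2/2$ and $\int_0^\infty uG(u)\,du<\pi^2$. For $u\ge0$,

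$$\Phi(u):=\int_0^\infty G(u-v(\kappa))\,d\kappa=\frac1{\pi^2}\int_0^\infty wG(u-w)\,dw\in[u/2,\,u/2+1],$$

because extending the last integral to all real $w$ gives exactly $u/2$.

The integrand $G(u-v(\kappa))$ increases until $v(\kappa)=u$ and then decreases. At $u=v(j)$, compare each term with the adjacent unit interval nearer $j$. This gives $\sum_{k\ne j}G(v(j)-v(k))\le v(j)/2+1$. Since $z_j^{-1/2}=e^{-\lambda+v(j)/2}$, the first claim follows.

For the second, put $u=2\lambda-\log n$. The claim is immediate if $u\le0$ or $n$ is a node. Otherwise, compare each term with the adjacent unit interval farther from the peak. Then $\sum_kG(u-v(k))$ is at least $\Phi(u)$ minus the integral over the one unit interval containing the peak.

On that interval, $v(\kappa)$ has density at most $\lambda$. Since $G(s)\le\log(1+2/|s|)$, the omitted integral is $O(\log\lambda)$. A unit interval at distance $i$ from $u$ contains $O(\lambda+i)$ values $v(k)$, and $G(s)\le Ce^{-|s|}$ for $|s|\ge1$. Terms with $|u-v(k)|>\log\lambda$ thus total $O(1)$. The remaining terms total at least $u/2-C\log\lambda$, as required. □

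## A.3 Proof of Theorem 1(i)

Take $\lambda=\ell+C_1\log\ell$. Use the $N\le\lambda^2$ nodes in $[1/\lambda,\lambda M]$, and put $B(z)=\prod_k(z-z_k)/(z+z_k)$. Define

$$\widetilde L_{n+1}(p)=\sqrt{p\bar p}-\sum_k\frac{B(n)}{B'(z_k)(n-z_k)}E_p(z_k), \tag{A.4}$$

by continuity when $n$ is a node. These functions lie in a fixed space of dimension at most $N+1$.

Consider the sector $\Re z\ge|z|/(2N)$. On its boundary, with $s=|z|$,

$$|B(z)|\ge\Big(1-\frac1{2N}\Big)^N\ge\frac12,\qquad |z-n|\ge\frac{s+n}2,\qquad |E_p(z)|\le(2N)^{3/2}s^{-1/2}.$$

Integrate $B(n)E_p(z)/[B(z)(z-n)]$ around the sector. The arcs at zero and infinity vanish by Eq. (A.3). The residues sum to $\widetilde L_{n+1}(p)-L_{n+1}(p)$. Since $\int_0^\infty s^{-1/2}(s+n)^{-1}ds=\pi n^{-1/2}$, Lemma A.2 gives

$$\|\widetilde L_{n+1}-L_{n+1}\|_\infty\le4(2N)^{3/2}n^{-1/2}|B(n)|\le\lambda^Ce^{-\lambda}\qquad(1\le n<M).$$

A large enough $C_1$ makes this at most $e^{-\ell}$. □

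## A.4 Proof of Theorem 1(ii)

Take $\lambda=\ell-7\log\ell$. Round the $r\le\lambda^2$ nodes in $[\lambda^{15},M-1]$ down to integers $n_j\ge\lambda^{14}$, and set $m_j=n_j+1$. We may assume $r\ge1$.

The logarithms of these nodes are at least $1/\lambda$ apart, and rounding moves each by at most $2\lambda^{-15}$. As $|G'(u)|\le1/|u|$, Lemma A.2 yields

$$n_j^{-1/2}B_j\ge e^{-\lambda-2},\qquad B_j:=\prod_{k\ne j}\frac{|n_j-n_k|}{n_j+n_k}. \tag{A.5}$$

Normalize $\|a\|_\infty=1$ and write

$$S=\sum_ja_jL_{m_j},\qquad f(x)=\sum_ja_jn_j(1-x)^{n_j-1},\qquad \nu^2=\int_0^1x^2f(x)^2dx.$$

We show that $\nu\ge ce^{-\lambda}$, and then that passing from $f$ to $S$ loses only a power of $\lambda$.

*Step 1: the size of $f$.* Let $A_h=[1/(n_i+n_k+h)]_{i,k}$. These are positive definite Gram matrices for $h\in\{-1,0,1\}$. The beta integral gives $\nu^2=2a^\top(A_{-1}\circ A_0\circ A_1)a$, where $\circ$ is the entrywise product.

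Cauchy's determinant formula gives $(A_0^{-1})_{jj}=2n_j/B_j^2$, so $A_0\succeq B_j^2e_je_j^\top/(2n_j)$. Choose $j$ with $|a_j|=1$. The Schur product theorem and Eq. (A.5) imply

$$\nu^2\ge\frac{n_jB_j^2}{4n_j^2-1}\ge\frac{B_j^2}{4n_j}\ge ce^{-2\lambda},$$

where the quadratic form above is evaluated at the vector with entries $a_in_i$, the coefficients of $(1-x)^{n_i-1}$ in $f$.

Splitting at $x=\lambda^{-12}$ and using Cauchy–Schwarz on the first part now gives

$$\int_0^1x|f(x)|\,dx\le\lambda^{-6}\nu+re^{-\lambda^2}\le2\lambda^{-6}\nu. \tag{A.6}$$

*Step 2: frequencies of $f$.* For $s=\frac12+i\omega$, let $\widehat f(\omega)=\int_0^1f(x)x^sdx$. Plancherel's identity in $\log x$ gives $\int|\widehat f|^2=2\pi\nu^2$. Also,

$$\widehat f(\omega)=\sum_ja_j\prod_{k=1}^{n_j}\frac{k}{k+s},\qquad |\widehat f(\omega)|\le r\Big(\frac{k_0}{|\omega|}\Big)^{k_0},\quad k_0=\lceil2\lambda\rceil.$$

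The region $|\omega|>3k_0$ contributes at most $6r^23^{-4\lambda}=o(\nu^2)$. Hence $\int_{|\omega|\le3k_0}|\widehat f|^2\ge\nu^2$.

*Step 3: a nonvanishing multiplier.* For all $p>0$, define

$$T(p)=\sqrt p\int_0^1f(x)\,\mathbb E[1-\beta(x\tau/p)]\,dx.$$

Equations (A.1) and (A.6) give

$$|T(p)|\le\min\{r\sqrt p,\ 2\lambda^{-6}\nu/\sqrt p\}. \tag{A.7}$$

By Eq. (A.1), $\int_0^\infty(1-\beta(u))u^{-s-1}du=s^{-1}\sum_kkb_k/(k-s)$. Substituting $u=x\tau/p$ in an absolutely convergent integral therefore gives

$$\int_0^\infty T(p)p^{i\omega}\frac{dp}p=\widehat f(\omega)\cdot\frac{\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+1)}\cdot\frac1s\sum_{k\ge1}\frac{kb_k}{k-s}.$$

The gamma quotient is $\mathbb E\tau^s$. It has no zeros on this line, so Stirling's formula bounds its modulus below by $c(1+|\omega|)^{-1/2}$. Every term of the series has nonnegative real part, and the first has real part $1/(2+8\omega^2)$. The factor multiplying $\widehat f$ thus has modulus at least $c(1+|\omega|)^{-7/2}$. Step 2 and Plancherel give

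$$\int_0^\infty T(p)^2\frac{dp}p\ge c\lambda^{-7}\nu^2.$$

By Eq. (A.7), the regions $p<e^{-3\lambda}$ and $p>1/2$ contribute at most $r^2e^{-3\lambda}+8\lambda^{-12}\nu^2=o(\lambda^{-7}\nu^2)$. The remaining interval has logarithmic length below $3\lambda$. Some $p_*\le1/2$ therefore has $|T(p_*)|\ge c\lambda^{-4}\nu$.

*Step 4: return to the weights.* For $p\le1/2$, replacing the second $\beta$ factor in Eq. (A.2) by one changes the expectation by at most $x$. With $a_\Sigma=\sum_ja_j=\int f$, Eq. (A.6) gives

$$|T(p)-\sqrt p\,a_\Sigma|\le\sqrt2\,\|S\|_\infty+2\lambda^{-6}\nu.$$

Apply this at $p=1/2$, together with Eq. (A.7), to bound $a_\Sigma$. Applying it again at $p_*$ gives $|T(p_*)|\le3\|S\|_\infty+7\lambda^{-6}\nu$. For large $\ell$, we conclude that

$$\|S\|_\infty\ge c\lambda^{-4}\nu\ge c\lambda^{-6}e^{-\lambda}\|a\|_1\ge e^{-\ell}\|a\|_1.$$

Finally, approximants to the $L_{m_j}$ from a space of dimension below $r$ satisfy a nontrivial linear relation. By Eq. (4), one of them has error at least $e^{-\ell}$. Solving $q=2\ell^2/\pi^2+O(\ell\log\ell)$ in parts (i) and (ii) gives Eq. (5). □

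# B THE EXPLICIT GRPO INSTANCE

This appendix proves Theorem 2. Apply Theorem 1(ii) at $\ell-7\log\ell$, so that Eq. (4) holds with constant $\varepsilon=\ell^7/\Lambda$. The number of group sizes satisfies $r\ge D(\ell,M)-C\ell\log\ell$ and $r\le\ell^2$. Since $D(\ell,M)\ge\pi^{-2}\ell\min(\log M,2\ell)$, Eq. (6) also gives $r\ge\ell$.

The convex hull of the vectors $\pm(L_{m_i}(p))_{i\le r}$ has support function at least $\varepsilon\|a\|_1$, so it contains each $\varepsilon e_j$. Carathéodory's theorem gives $p_{jk}\in(0,1)$ and $|c_{jk}|\le1$ with

$$\sum_{k=1}^{r+1}c_{jk}L_{m_i}(p_{jk})=\varepsilon\mathbf 1\{i=j\}. \tag{B.1}$$

Endpoints can be avoided because every $L_m$ vanishes there.

*The prompts.* Use parameter coordinates $0,\dots,r$, and put $w=1/[4r(r+1)]$ and $\gamma=w\varepsilon<1$. Let $\Xi$ be the midpoints of $2r$ equal subintervals of $[-1,1]$. Fix any integer $R\ge1$.

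- Each training prompt $(j,k)$ has mass $w$. Its accepted response has probability $p_{jk}$ and feature $c_{jk}e_j$. Its rejected response has feature zero.
- An anchor prompt has mass $1/4$. Its accepted responses have features $e_0,-e_0$ and probabilities $(1+\gamma)/4,(1-\gamma)/4$. Its rejected responses have the same features with the probabilities exchanged.
- A probe prompt has mass $1/2$. Its responses $(\xi,i,V)\in\Xi^r\times\{1,\dots,R\}\times\{0,1\}$ are equally likely and have feature $(0,\xi)$. Its accepted responses form $I$.

The probe has $\Delta_x=0$. Coordinate zero of $g_m$ is $\gamma L_m(1/2)/2$. This lies in $[\gamma/8,\gamma/4]$, since $2y\le\sqrt y\le1/2$ for $y=Z(m-Z)/m^2$. By Eq. (B.1), the other coordinates of $g_{m_j}$ form $\gamma e_j$.

*Calibration of the whole menu.* The KL along $\eta g_m$ is strictly convex, has its minimum at zero, and is unbounded because of the anchor. It therefore equals $K$ at a unique $\eta_m>0$. The anchor contributes $\frac14\log\cosh\theta_0$, so $\theta_0^2\le2(e^{4K}-1)\le9K$. Thus $\eta_m\le24\sqrt K/\gamma$ for every $m$.

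Dividing all features by $\sqrt r$ makes their norms at most one. This preserves the calibrated policies and multiplies learning rates by $r$. The resulting rates are at most $192r^3\sqrt K/\varepsilon\le\Lambda\sqrt K$, so the instance is admissible. We continue to calculate with the unscaled features.

*The distinguished candidates.* Let $s_j$ be coordinate $j$ of the parameter of $P_{m_j}$. All its logit changes lie in $[-s_j,s_j]$, so Hoeffding's lemma gives $K\le s_j^2/2$. Since $\mathbb E|\xi_j|=1/2$, the probe gives $1+s_j^2/8\le\mathbb E\cosh(s_j\xi_j)\le e^{2K}$. Hence $\sqrt K\le s_j\le1/2$.

Every policy gives $I$ mass $1/4$, and its conditional law $Q_\theta$ on $I$ has independent coordinates. Below, $\mathbb E$ denotes expectation under $Q_0$. On $I$, the ratio $P_{m_j}/P_0$ is

$$\chi_j=e^{s_j\xi_j}/\mathbb Ee^{s_j\xi_j}.$$

These ratios are independent. Their denominators lie in $[1,e^{1/8}]$, so $X_j=\chi_j/s_j$ has derivative in $[1/2,2]$ as a function of $\xi_j\in[-1,1]$. It follows that

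$$\mathbb E[\xi_jX_j]\ge\tfrac18,\qquad \mathbb E[\mathrm{sgn}(\xi_j)X_j]\ge\tfrac14. \tag{B.2}$$

Cauchy–Schwarz gives the claimed standard deviation.

For $W:I\to[-1,1]$, set $U_W=(1+W)/2$ on $I$ and zero elsewhere. Then

$$J_{U_W}(P_\theta)=\tfrac18(1+\mathbb E_{Q_\theta}W). \tag{B.3}$$

All $W$ with $\mathbb EW=0$ have the same reliability report. Taking $W=\sum_ja_j\xi_j$ with $\|a\|_1\le1$ gives candidate $m_j$ value $(1+a_j\mathbb E[\xi_j\chi_j])/8$. By Eq. (B.2), these values can have any strict ordering. □

# C LOWER BOUNDS FOR AUDITS

Both proofs use the instance of Appendix B. The selector may return any group size in the menu.

## C.1 Moments and continuous summaries

**Lemma C.1.** *Let $Y\in\mathbb R^r$ have independent coordinates with densities at most one. If a subspace $E$ has codimension $k$, then $\mathbb E\,\mathrm{dist}_{\ell_1}(Y,E)\ge k^2/(60r)$.*

*Proof.* Assume $k\ge1$. Choose a $k\times r$ matrix $A$ with kernel $E$, normalized so that a $k\times k$ submatrix of largest absolute determinant is the identity. Conditioning on the other coordinates shows that $AY$ has density at most one.

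The program $\min\{\|z\|_1:Az=AY\}$ has value $\mathrm{dist}_{\ell_1}(Y,E)$ and an optimizer with at most $k$ nonzero entries. If this value is at most $\sigma$, then $AY$ lies in the image of one of $\binom rk$ coordinate $\ell_1$-balls of radius $\sigma$. Each image has volume at most $(2\sigma)^k/k!$. The probability is therefore at most $(2e^2r\sigma/k^2)^k$, which is below $1/2$ at $\sigma=k^2/(30r)$. □

*Opposite utilities.* Suppose $\mathbb EW=\mathbb E[WX_1]=0$ and a successful deterministic selector returns the same index on $U_W$ and $U_{-W}$. By Eq. (B.3), its two regrets sum to $\sup_mJ_{U_W}(P_m)-\inf_mJ_{U_W}(P_m)$. Comparing $m_j$ with $m_1$ and using $s_j\ge\sqrt K$ gives

$$|\mathbb E[WX_j]|\le16\rho\qquad\text{for every }j. \tag{C.1}$$

*Linear moments.* Run a $q$-moment selector on $U_0$. Let $\mathcal H$ be the span of $1$, $X_1$, and its query functions restricted to $I$. If $W\perp\mathcal H$, induction over the queries shows that $U_W$ and $U_{-W}$ produce this same transcript. Equation (C.1) and $L^1$–$L^\infty$ duality give $h_j\in\mathcal H$ with $\mathbb E|X_j-h_j|\le16\rho$.

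The random vector $(h_1,\dots,h_r)$ takes values in a subspace $E$ of dimension at most $q+2$. Add independent uniform noise on $[-1/(2r),1/(2r)]$ to each $\xi_j$, making it uniform on $[-1,1]$. This changes $X_j$ by at most $1/r$ and gives it density at most one. With $k=r-\dim E$, Lemma C.1 yields

$$\frac{k^2}{60r}\le16\rho r+1.$$

Thus $q\ge r-k-2\ge(1-31\sqrt\rho)r-8\sqrt r-2$. The bounds on $r$ prove the first assertion of Theorem 3, which is trivial when $31\sqrt\rho>1$.

*Continuous summaries.* The functions $W_a=\sum_{j\ge2}a_j\xi_j$ with $\|a\|_1=1$ form a sphere of dimension $r-2$. They are orthogonal to $1$ and $X_1$. If $q\le r-2$, the Borsuk–Ulam theorem gives an $a$ for which $U_{W_a}$ and $U_{-W_a}$ have the same summary. Some $|a_j|$ is at least $1/r$, so Eq. (B.2) gives $|\mathbb E[W_aX_j]|\ge1/(8\ell^2)$. This contradicts Eq. (C.1) when $\rho<1/(128\ell^2)$. □

## C.2 Binary labels

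Set $\epsilon=50\rho\le1/2$. In world $j\in\{1,\dots,r\}$, assign signs independently across the pairs $\{(\xi,i),(-\xi,i)\}$ in $I$. Require $W(-\xi,i)=-W(\xi,i)$, and give $W(\xi,i)$ mean $\epsilon\,\mathrm{sgn}(\xi_j)$. Every resulting $U_W$ is binary and has exactly the same reliability report.

Choose $R$ so large that, with probability at least $1-\delta$ in each world, all averages $R^{-1}\sum_iW(\xi,i)$ are within $t$ of their means. Write $\mu_j(m)$ for the mean of $\mathrm{sgn}(\xi_j)$ under $P_m(\cdot\mid I)$. On this event, Eq. (B.3) gives

$$|8J_{U_W}(P_m)-1-\epsilon\mu_j(m)|\le t\qquad\text{for every }m.$$

Equation (B.2) gives $\mu_j(m_j)\ge\sqrt K/4$. Since $10t/\epsilon=\sqrt K/5$, every choice with regret at most $t$ belongs to

$$\mathcal A_j=\{m:\mu_j(m)\ge\sqrt K/20\}.$$

A successful selector therefore returns an element of $\mathcal A_j$ with probability at least $1-2\delta$ in world $j$.

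Pinsker's inequality and additivity of KL over the probe coordinates give $\sum_j\mu_j(m)^2\le4K$. Each group size thus lies in at most 1600 of the sets $\mathcal A_j$. For some $j$, the event $\widehat m\in\mathcal A_j$ has probability $y\le1600/r\le1/4$ in world 1. The same event has probability $x\ge1-2\delta\ge1/2$ in world $j$.

A label from a fresh pair is Bernoulli with parameter in $[1/4,3/4]$, and the two worlds' parameters differ by at most $\epsilon$. Its KL divergence is at most $6\epsilon^2$ in either direction. Other queries add no information. For a selector using at most $n$ labels, the chain rule and data processing in both directions give

$$12n\epsilon^2\ge(x-y)\log\frac{x(1-y)}{y(1-x)}\ge\frac14\log\frac{r}{10^4\delta}.$$

Since $r\ge\ell\ge C_0$, this proves the lower bound in Theorem 4. □

# D MATCHING AUDITS

Fix any admissible instance and assume Eq. (7), so that $K\le t/20$.

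## D.1 Sufficient moments

Let $\psi_{x,y}=\phi_{x,y}-\mathbb E_0[\phi\mid X=x]$. Put $f_m=\eta_mg_m^\top\psi$ and $Z_m=P_m/P_0-1$. Then $\log(1+Z_m)=f_m-k_m(X)$, where $k_m(x)\ge0$ is the KL divergence on prompt $x$. In

$$Z_m-f_m=[Z_m-\log(1+Z_m)]-k_m(X),$$

both the bracket and $k_m(X)$ are nonnegative with mean $K$. Consequently,

$$|\mathbb E_0[U(Z_m-f_m)]|\le K,\qquad \mathbb E_0|Z_m-f_m|\le2K. \tag{D.1}$$

Apply Theorem 1(i) at $\ell+4\log\ell$. Define $\widetilde f_m$ by replacing $L_m$ with $\widetilde L_m$ in $f_m$, keeping $\eta_m$ fixed. Since $\|\Delta_x\|_2,\|\psi\|_2\le2$, we have $|f_m-\widetilde f_m|\le4\sqrt K\ell^{-4}\le t/20$. Hence

$$\big|J_U(P_m)-J_U(P_0)-\mathbb E_0[U\widetilde f_m]\big|\le t/10. \tag{D.2}$$

All $\widetilde f_m$ lie in a known space $\mathcal F$ of dimension $d\le D(\ell,M)+C\ell\log\ell$, the image of the approximating space. Query the moments of a basis, and choose $m$ within $t/2$ of maximizing $\mathbb E_0[U\widetilde f_m]$. By Eq. (D.2), its regret is below $t$. This completes Theorem 3. □

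## D.2 Sufficient labels

*Reducing the menu.* If $d=0$, any choice succeeds. Otherwise take an Auerbach basis of $\mathcal F\subset L^1(P_0)$, meaning that its vectors and coordinate functionals all have norm one. The coordinates $y$ of $h\in\mathcal F$ then obey $\|y\|_\infty\le\mathbb E_0|h|\le d\|y\|_\infty$. By Pinsker's inequality and Eq. (D.1), the coordinates $y(m)$ of $\widetilde f_m$ satisfy $\|y(m)\|_\infty\le2\sqrt K$.

Clearing the positive denominator $\prod_k(n+z_k)$ in Eq. (A.4) shows that $y(m)$ is a positive multiple of a polynomial vector $(Y_1(m),\dots,Y_d(m))$. Its degree and $d$ are both at most $\ell^2$.

Set $H=\lceil40d/\rho\rceil$. Classify group sizes by the signs of all polynomials $HY_i-kY_j$, for integers $|k|\le H$. Counting real roots bounds the number of classes by $\ell^C$. A sign pattern determines whether $y=0$. If $y\ne0$, it determines a coordinate of largest modulus, its sign, and $y/\|y\|_\infty$ to within $1/H$ in each coordinate.

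Split each class further by $\|y\|_\infty$, using $H$ equal subintervals of $[0,2\sqrt K]$. Within a resulting class,

$$\mathbb E_0|\widetilde f_m-\widetilde f_{m'}|\le4d\sqrt K/H\le t/10.$$

By Eq. (D.2), values within a class differ by at most $3t/10$ for every utility. Keep one representative from each of these at most $\ell^C$ classes.

*Estimating the representatives.* For $z>-1$, we have $z-\log(1+z)\ge\frac14\min(z^2,|z|)$. Thus $\mathbb E_0\min(Z_m^2,|Z_m|)\le4K$. Put $b=20K/t\le1$, and average $UZ_m\mathbf 1\{|Z_m|\le b\}$ over $n$ labeled draws from $P_0$.

As an estimate of $J_U(P_m)-J_U(P_0)$, this has bias at most $4K/b=t/5$. Each term has absolute value at most $b$ and second moment at most $4K$. Bernstein's inequality bounds the probability of a deviation above $t/10$ by $2e^{-cn\rho^2}$.

With $n=\lceil C\rho^{-2}\log(\ell/\delta)\rceil$, all representatives are estimated within $3t/10$ with probability at least $1-\delta$. The representative with the largest estimate then has regret at most $9t/10$. This completes Theorem 4. □
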